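# EXISTENCE OF AVERAGE OPTIMAL SOLUTIONS IN DETERMINISTIC INFINITE HORIZON OPTIMIZATION WITHOUT BOUNDED REACHABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study deterministic infinite horizon problems with time-varying constraints and bounded, time-varying costs. Schochetman and Smith showed that under Bounded Reachability every efficient solution is average optimal, so that an average optimal solution exists. We introduce a much weaker property of the decision network, *Recurrent Reachability*. It holds if and only if, for every finite list of bounded costs, the upper limit of every continuous function of their running averages attains its minimum. In particular, optimal solutions exist, with no further assumption on the transitions, whenever the number of states does not tend to infinity. For the ordinary criterion with a single cost, an optimal solution exists for every bounded cost in every subnetwork if and only if the network has no infinite family of disjoint infinite paths. Under Recurrent Reachability, efficient solutions need not be average optimal, but solutions that are efficient within a suitable budget exist and are average optimal. An application is given to equipment replacement with compatibility restrictions and an emissions cap.

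## 1. Introduction

The average cost of an infinite sequence of decisions is unchanged by the costs of any finite number of periods. It is therefore not, in general, a lower semicontinuous function of the decisions, and compactness of the feasible region does not provide a minimum. When the data vary with time, the minimum can indeed fail to exist. A planner who may make one irreversible investment, on terms which improve every year, can always do better by waiting longer, and may do worst by waiting forever. It is natural to ask which decision structures exclude such behavior.

Schochetman and Smith [1998] gave a sufficient condition. They call a strategy *efficient* if it reaches each of its states at least cost, and they show that such strategies exist. Their main theorem states that efficient strategies are average optimal under *Bounded Reachability*, which allows any trajectory to be joined, from any state and at any time, within a fixed number of periods. Schochetman and Smith [2005] obtain the same conclusion under weaker reachability conditions, and allow continuous states and actions. Wachs, Schochetman, and Smith [2011] weaken reachability and strengthen efficiency in order to treat nonhomogeneous Markov decision processes. In all of this work, existence follows from the optimality of an efficient solution. That method has an inherent limit, since there are problems with two states per period in which no efficient solution is average optimal (Example 2.2).

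In this paper, we instead construct an optimal strategy by joining pieces of nearly optimal ones. We need only that, among infinitely many substantially different strategies, *some* can join others at *some* times. The precise condition, Recurrent Reachability, does not involve the costs. Our main result (Theorem 4.3) is that it is necessary and sufficient for

$$\limsup_{N}\; g\big(A_N^1(x),\ldots,A_N^d(x)\big)$$

to attain its minimum for every $d$, every continuous $g$, and all bounded costs with $N$-period averages $A_N^1,\ldots,A_N^d$. Relative to the existence theorem of Schochetman and Smith [1998], the hypothesis is weaker, the conclusion covers a larger class of criteria, and the converse holds. Even for the ordinary criterion, it appears to be new that bounded costs and a bounded number of states suffice.

The converse uses several costs and a nonlinear $g$. For the ordinary criterion, we characterize the networks in which existence survives every restriction of the decision sets (Theorem 6.3). For that criterion on one fixed network, we obtain a necessary condition and a sufficient condition, but not a characterization. We do not treat stochastic transitions.

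Several of our tools are borrowed. Alur, Degorre, Maler, and Weiss [2009] study the accumulation points of vector averages in finite, stationary systems. Prescribing such points by joining ever longer trajectory segments is familiar from dynamical systems with the specification property (Sigmund [1974]). Here segments cannot be joined at will, and we use the theorem of Ramsey [1930] to select ones which can. The choice of signs in Lemma 5.1 is the device of Bang [1951]. The passage from finitely many to infinitely many disjoint paths in section 6 is in the spirit of Halin [1965].

Section 2 describes the model. In section 3, we define Recurrent Reachability and give conditions which imply it. Its sufficiency is proved in section 4, and its necessity in section 5. Section 6 treats the ordinary criterion. In section 7, we return to efficient solutions and recover the theorem of Schochetman and Smith as a special case. Section 8 contains the application.

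## 2. Problem Formulation

We use the model of Schochetman and Smith [1998]. The system starts in state $s_0$ and evolves according to

$$s_j=f_j(s_{j-1},y_j),\qquad y_j\in Y_j(s_{j-1}),\qquad j=1,2,\ldots,$$

where each decision set $Y_j(s_{j-1})$ is finite and non-empty. Let $S_j$ be the set of states attainable at the end of period $j$. Let $X$ be the set of feasible decision sequences, or *strategies*; it is compact in the product topology. The state of $x\in X$ at the end of period $j$ is $s_j(x)$.

We regard these data as a *network*. Its nodes are the states, those of different periods being distinct. Its arcs in period $j$ are the pairs $(s,y)$ with $s\in S_{j-1}$ and $y\in Y_j(s)$. A strategy $x$ is an infinite path from $s_0$, and we write $e_j(x)$ for its arc in period $j$. If $s_N(x)=s_N(y)$, then following $x$ through period $N$ and $y$ thereafter gives a strategy.

A *cost* is a bounded function $c$ from the arcs to $\mathbb R^d$, for some finite $d$. It is *scalar* if $d=1$. We use the maximum norm throughout, and put

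$$C_N(x)=\sum_{j=1}^N c(e_j(x)),\qquad A_N(x)=\frac{C_N(x)}{N}.$$

Let $\Lambda(x)$ be the non-empty compact set of accumulation points of $\{A_N(x)\}$. For continuous $g:\mathbb R^d\to\mathbb R$, define

$$A^g(x)=\limsup_N g(A_N(x))=\max_{u\in\Lambda(x)}g(u).$$

Our problem is

$$\min_{x\in X}A^g(x).\tag{$P_g$}$$

For a scalar cost and $g(u)=u$, we obtain the ordinary average cost $A(x)$. Its infimum is denoted by $A^*$, and its minimizers are called *average optimal*. In this case, $x$ is *efficient* if $C_N(x)\le C_N(y)$ for all $N$ and all $y\in X$ with $s_N(y)=s_N(x)$.

Recall that the non-empty compact subsets of a cube form a compact space under the Hausdorff metric. On this space, the maps $\Lambda\mapsto\max_\Lambda g$ and $\Lambda\mapsto\min_\Lambda g$ are continuous.

**Definition 2.1 (Bounded Reachability; Schochetman and Smith [1998]).** *There is an integer $R\ge1$ with the following property. Given $K\ge1$, $s\in S_K$, and states $t_j\in S_j$ for $K\le j\le K+R$, some $w\in X$ satisfies $s_K(w)=s$ and $s_L(w)=t_L$ for some $K\le L\le K+R$.*

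Theorem 4.2 of that paper says that, under this property, every efficient solution is average optimal. The conclusion can fail in very small networks.

**Example 2.2.** Let $N_i=4^i$ for $i\ge1$. From time $N_i/2$ to time $3N_i/2$, the network consists of two routes which meet only at their ends. The first costs $0$ in each period. The second costs $1$ in each period through $N_i$, and $-2$ in each period after $N_i$. Every other period has a single arc, of cost $0$. The only efficient solution $x$ always takes the second route, so that

$$C_{N_i}(x)=\frac{N_i}{2}-\sum_{j<i}\frac{N_j}{2}\ge\frac{N_i}{3}.$$

Thus $A(x)\ge1/3$, whereas always taking the first route has average cost $0$.

## 3. Recurrent Reachability

For $x,y\in X$ and integers $N\le M$, write $x\to_{N,M}y$ if some $w\in X$ satisfies $s_N(w)=s_N(x)$ and $s_M(w)=s_M(y)$. Since we may follow $x$ before time $N$ and $y$ after time $M$,

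$$x\to_{N,M}y\quad\text{implies}\quad x\to_{N',M'}y,\qquad N'\le N\le M\le M'.\tag{3.1}$$

Let

$$h_N(x,y)=\frac1N\,\big|\{j\le N:e_j(x)\ne e_j(y)\}\big|.$$

An infinite sequence $x^1,x^2,\ldots$ in $X$ is *$\varepsilon$-separated* if $\liminf_N h_N(x^k,x^l)\ge\varepsilon$ whenever $k\ne l$. Given a sequence, let $G(m,N,\varepsilon)$ be the graph on $\{1,\ldots,m\}$ in which $k<l$ are adjacent when

$$x^k\to_{N,\lfloor(1+\varepsilon)N\rfloor}x^l .$$

A graph is *$n$-colorable* if its vertices can be assigned at most $n$ colors so that adjacent vertices receive different colors.

**Definition 3.1 (Recurrent Reachability).** *The network satisfies Recurrent Reachability of order $n$ if, for each $0<\varepsilon\le1$ and each $\varepsilon$-separated sequence, there is an $m$ such that $G(m,N,\varepsilon)$ fails to be $n$-colorable for infinitely many $N$. It satisfies Recurrent Reachability if this holds for every $n\ge1$.*

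Thus there are arbitrarily late times at which, however $x^1,\ldots,x^m$ are sorted into $n$ groups, some strategy can quickly join a higher-numbered member of its own group.

**Remark 3.2.** Suppose the property fails at order $n$. Then there are $0<\varepsilon\le1$, a sequence $\{x^k\}$, and integers $1=\tau_1<\tau_2<\cdots$ such that, for all $m$ and all $N\ge\tau_m$,

$$G(m,N,\varepsilon)\text{ is $n$-colorable},\qquad h_N(x^k,x^l)\ge\tfrac34\varepsilon\quad(k<l\le m).\tag{3.2}$$

The following sufficient condition is often easy to check.

**Proposition 3.3.** *Suppose that for each $\varepsilon>0$ there is an integer $r$ such that, for infinitely many $N$, the set $X$ can be partitioned into at most $r$ classes with $x\to_{N,\lfloor(1+\varepsilon)N\rfloor}y$ for all $x,y$ in the same class. Then Recurrent Reachability holds. In particular, it holds if either*

a) *Bounded Reachability holds, or*

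b) $\liminf_N|S_N|<\infty$.

*Proof.* Take $m=rn+1$. At each of the given times $N$, some $n+1$ of the strategies $x^1,\ldots,x^m$ belong to one class. Their indices are pairwise adjacent in $G(m,N,\varepsilon)$, which is therefore not $n$-colorable. In case a), one class suffices once $\varepsilon N\ge R$, by (3.1). In case b), classify strategies by their state at time $N$. □

The classes may change with $N$, and the times $N$ may be arbitrarily sparse. Nothing is required of strategies in different classes.

## 4. Recurrent Reachability and Average-Cost Optimality

Fix a cost $c$, scaled so that $|c|\le1$. A change from one strategy to another does little harm if it is quick and if their running averages are close when it is made. Accordingly, call the ordered pair $(x,y)$ *$\varepsilon$-linked* if there are infinitely many $N$ for which

$$x\to_{N,\lfloor(1+\varepsilon)N\rfloor}y\qquad\text{and}\qquad|A_N(x)-A_N(y)|\le\varepsilon.\tag{4.1}$$

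**Lemma 4.1.** *Suppose Recurrent Reachability holds. Then every sequence in $X$ has a subsequence $\{y^i\}$ such that $(y^i,y^{i+1})$ is $(1/i)$-linked for all $i$.*

*Proof.* We first show that, for $0<\varepsilon\le1$, every sequence $\{x^k\}$ contains an $\varepsilon$-linked pair $(x^k,x^l)$ with $k<l$.

Suppose the sequence is not $(\varepsilon/2)$-separated. Then there are $k<l$ with $h_M(x^k,x^l)<\varepsilon/2$ for infinitely many $M$. For such an $M$, let $N\le M$ be the last period in which the two strategies use the same arc. Then $N>M/2$ and $s_N(x^k)=s_N(x^l)$. Moreover,

$$|A_N(x^k)-A_N(x^l)|\le2h_N(x^k,x^l)\le2h_M(x^k,x^l)<\varepsilon.$$

Hence the pair is $\varepsilon$-linked.

Suppose instead that the sequence is $(\varepsilon/2)$-separated. Partition $[-1,1]^d$ into finitely many cells of diameter at most $\varepsilon$, say $n$ cells. Choose $m$ so that $G(m,N,\varepsilon/2)$ fails to be $n$-colorable for infinitely many $N$. For each such $N$, color $k$ by the cell containing $A_N(x^k)$. Some adjacent $k<l\le m$ have the same color, and then $(x^k,x^l)$ satisfies (4.1). One of these finitely many pairs occurs for infinitely many $N$. This proves the claim.

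Ramsey's theorem states that if the two-element subsets of an infinite set are divided into two classes, then some infinite subset has all its pairs in one class. Classify $k<l$ according to whether $(x^k,x^l)$ is $\varepsilon$-linked. By the claim, no infinite set has only unlinked pairs. We therefore obtain infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that $(x^k,x^l)$ is $(1/i)$-linked for all $k<l$ in $I_i$. Choose $k_1<k_2<\cdots$ with $k_i\in I_i$, and put $y^i=x^{k_i}$. □

**Lemma 4.2.** *Suppose $(y^i,y^{i+1})$ is $(1/i)$-linked for all $i$, and $\Lambda(y^i)$ converges to a non-empty compact set $\Lambda$ in the Hausdorff metric. Then $\Lambda(z)=\Lambda$ for some $z\in X$.*

*Proof.* We construct strategies $z^i$ and times $N_i\le M_i$ such that $z^i$ uses the arcs of $y^i$ after period $M_{i-1}$. Begin with $z^1=y^1$ and $N_0=M_0=0$.

Given $z^i$, we have $A_t(z^i)-A_t(y^i)\to0$ as $t\to\infty$. Choose a time $N_i>M_{i-1}$ at which (4.1) holds for $(y^i,y^{i+1})$ with $\varepsilon=1/i$. Take it so large that:

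a) $|A_{N_i}(z^i)-A_{N_i}(y^i)|\le1/i$;

b) each point of $\Lambda(y^i)$ is within $1/i$ of $A_t(z^i)$ for some $N_{i-1}<t\le N_i$;

c) $\operatorname{dist}\big(A_t(y^{i+1}),\Lambda(y^{i+1})\big)\le1/i$ for all $t\ge N_i$.

Requirement b) can be met because $\Lambda(y^i)=\Lambda(z^i)$ is compact. Requirement c) can be met because a bounded sequence approaches its set of accumulation points.

Put $M_i=\lfloor(1+1/i)N_i\rfloor$. Since $s_{N_i}(z^i)=s_{N_i}(y^i)$, there is a strategy $z^{i+1}$ which follows $z^i$ through period $N_i$, proceeds to $s_{M_i}(y^{i+1})$, and follows $y^{i+1}$ thereafter. By a) and (4.1), for all $t\ge N_i$,

$$|C_t(z^{i+1})-C_t(y^{i+1})|\le|C_{N_i}(z^i)-C_{N_i}(y^{i+1})|+2(M_i-N_i)\le\frac{4N_i}{i}.\tag{4.2}$$

Let $z$ be the strategy which agrees with $z^i$ through period $N_i$, for every $i$. By (4.2) and c),

$$\operatorname{dist}\big(A_t(z),\Lambda(y^{i+1})\big)\le\frac5i,\qquad N_i\le t\le N_{i+1}.$$

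Hence $\Lambda(z)\subseteq\Lambda$. By b), each point of $\Lambda$ is a limit of points $A_{t_i}(z)$ with $N_{i-1}<t_i\le N_i$. Hence $\Lambda\subseteq\Lambda(z)$. □

We come to the main result.

**Theorem 4.3.** *The following are equivalent.*

(i) *The network satisfies Recurrent Reachability.*

(ii) *For every $d$ and every bounded cost with values in $\mathbb R^d$, the family $\{\Lambda(x):x\in X\}$ is compact in the Hausdorff metric.*

(iii) *For every $d$, every bounded cost with values in $\mathbb R^d$, and every continuous $g:\mathbb R^d\to\mathbb R$, problem $(P_g)$ has an optimal solution.*

*Proof.* Under (i), Lemmas 4.1 and 4.2 show that the family in (ii) is closed in the space of non-empty compact subsets of a cube. It is therefore compact. Statement (ii) implies (iii), since $\Lambda\mapsto\max_\Lambda g$ is continuous. That (iii) implies (i) is Theorem 5.6 below. □

**Corollary 4.4.** *Suppose Recurrent Reachability holds, as it does when $\liminf_N|S_N|<\infty$. Then every bounded scalar cost admits an average optimal solution. More generally, for a bounded cost and continuous $g_0,\ldots,g_q$, the problem*

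$$\min\{A^{g_0}(x):x\in X,\ A^{g_i}(x)\le0,\ i=1,\ldots,q\}$$

*has an optimal solution whenever it is feasible. Any of the upper limits in this problem may be replaced by lower limits.*

*Proof.* The objective and the constraint functions are continuous functions of $\Lambda(x)$. Apply (ii). □

**Remark 4.5.** Sections 3 through 5 do not use the finiteness of the decision sets. Thus Theorem 4.3 holds for arbitrary state and decision sets, with costs ranging over all bounded functions on the arcs.

## 5. Necessity of Recurrent Reachability

Starting from a sequence $\{x^k\}$ which satisfies (3.2), we construct two nonnegative criteria. The first vanishes on every $x^k$, and only on strategies which stay close to some $x^k$. The second is positive on all such strategies, but is at most $1/k$ on $x^k$. Combining them gives a problem with no optimal solution.

The strategies $x^k$ may share many arcs. The following lemma allows a single cost to distinguish two families of them in spite of this.

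**Lemma 5.1.** *Let $\mathcal U$ and $\mathcal V$ be finite families of $\ell$-element sets, each family being pairwise disjoint. Suppose $0<\delta\le1$ and $|U\cap V|\le(1-\delta)\ell$ for all $U\in\mathcal U$, $V\in\mathcal V$. Then there is a function $\gamma$, with $|\gamma|\le2$, whose mean is zero on each $V\in\mathcal V$ and has absolute value at least $\delta$ on each $U\in\mathcal U$.*

*Proof.* Put $w_{UV}=|U\cap V|/\ell$. The row and column sums of this matrix are at most $1$. Let $W_{UU'}=\sum_Vw_{UV}w_{U'V}$, so that $W_{UU}\le1-\delta$. Choose signs $\sigma_U=\pm1$ which minimize $\sum_{U,U'}W_{UU'}\sigma_U\sigma_{U'}$. Since changing one sign cannot decrease this sum,

$$\sigma_U\sum_{U'\ne U}W_{UU'}\sigma_{U'}\le0,\qquad U\in\mathcal U.$$

Define

$$\gamma=\sum_U\sigma_U\mathbf 1_U-\sum_V\Big(\sum_U\sigma_Uw_{UV}\Big)\mathbf 1_V.$$

Then $|\gamma|\le2$, and $\gamma$ has mean zero on each $V$. Its mean on $U$, multiplied by $\sigma_U$, equals

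$$1-W_{UU}-\sigma_U\sum_{U'\ne U}W_{UU'}\sigma_{U'}\ge\delta.\qquad\square$$

For an integer $\rho\ge2$, define the *blocks* $J_i=\{\rho^i+1,\ldots,\rho^{i+1}\}$, $i\ge0$. If $\varphi$ is a function on the arcs, let $\bar\varphi_i(x)$ be the mean of $\varphi(e_j(x))$ over $j\in J_i$. The next lemma shows that a condition on consecutive block means can be enforced, up to a small error, by a criterion $A^g$.

**Lemma 5.2.** *Let $\varphi$ take values in $[-2,2]^D$, let $Z\subseteq\mathbb R^D\times\mathbb R^D$ be non-empty and closed, and let $\eta>0$. There are a cost and a continuous $g\ge0$ such that, for every $x\in X$:*

a) *if $(\bar\varphi_i(x),\bar\varphi_{i+1}(x))\in Z$ for all large $i$, then $A^g(x)=0$;*

b) *if $A^g(x)=0$, then $\operatorname{dist}\big((\bar\varphi_i(x),\bar\varphi_{i+1}(x)),Z\big)\le\eta$ for all large $i$.*

*Proof.* Choose $r\ge5$ with $4\rho^{-r}\le\eta/3$. For each residue $a$ modulo $r$, let $\chi_a$ be the indicator of the arcs whose period lies in a block $J_i$ with $i\equiv a$. Take the cost with components $\chi_a$ and $\chi_a\varphi$, and denote the corresponding coordinates by $u_a$ and $v_a$. Put

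$$\mu_a=\frac{v_a}{\max(u_a,\rho^{-r-1})},\qquad g=\sum_a\Big(u_{a+2}-\frac14\Big)^+\Big(\operatorname{dist}\big((\mu_a,\mu_{a+1}),Z\big)-\frac\eta3\Big)^+.$$

We evaluate these at $A_N(x)$, where $N\in J_j$ and $j\ge r$. Each residue occurs among $j-r,\ldots,j-1$, so $u_a\ge\rho^{-r-1}$ and $\mu_a=v_a/u_a$.

If $j\equiv a$ or $j\equiv a+1$, the most recent block of residue $a+2$ ended by time $\rho^{j+3-r}$. Then $u_{a+2}\le\rho^{3-r}\le1/4$, and the term of $g$ indexed by $a$ vanishes.

Otherwise, let $i$ be the largest index below $j$ with $i\equiv a$, so that $j-r<i\le j-2$. Then $\mu_a$ is the mean of $\varphi$ along $x$ over $J_i\cup J_{i-r}\cup\cdots$. The blocks other than $J_i$ make up at most a fraction $\rho^{-r}$ of this union. The same holds for $\mu_{a+1}$ and $J_{i+1}$. Therefore

$$\big|(\mu_a,\mu_{a+1})-(\bar\varphi_i(x),\bar\varphi_{i+1}(x))\big|\le4\rho^{-r}\le\eta/3.\tag{5.1}$$

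Under the hypothesis of a), every term of $g$ thus vanishes for large $N$.

For b), take $N=\rho^{i+3}$ and $a\equiv i$. Then (5.1) applies, and $u_{a+2}\ge1-1/\rho\ge1/2$. Since $g(A_N(x))\to0$, the distance from $(\mu_a,\mu_{a+1})$ to $Z$ is at most $2\eta/3$ for large $i$. Together with (5.1), this proves b). □

For the rest of this section, fix $n$, $\varepsilon$, $\{x^k\}$ and $\{\tau_m\}$ satisfying (3.2). Choose an integer $\rho\ge4/\varepsilon$, and put

$$\delta=\frac\varepsilon2,\qquad\eta=\frac{\varepsilon}{8\rho^2},\qquad Q=n^{\rho^3+1},\qquad m_i=\max\{m:\tau_m\le\rho^i\}.$$

The $m_i$ are nondecreasing and tend to infinity.

**Lemma 5.3.** *For each $i\ge1$ there is a coloring $\kappa_i:\{1,\ldots,m_i\}\to\{1,\ldots,Q\}$ such that, for $k<l\le m_i$:*

a) *$x^k$ and $x^l$ share at most $(1-\delta)|J_i|$ arcs in the periods of $J_i$;*

b) *if $x^k\to_{t,t'}x^l$, where $t\in J_i\cup J_{i+1}$ and $t\le t'\le(1+\varepsilon/4)t$, then $\kappa_i(k)\ne\kappa_i(l)$;*

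c) *if $\kappa_i(k)=\kappa_i(l)$, then $x^k$ and $x^l$ share no arc in the periods of $J_i\cup J_{i+1}$.*

*Proof.* By (3.2), the number of periods of $J_i$ in which the two strategies use different arcs is at least

$$\tfrac34\varepsilon\rho^{i+1}-\rho^i\ge\delta\rho^{i+1}.$$

This gives a).

Let $\Delta=\lfloor\varepsilon\rho^i/2\rfloor\ge\varepsilon\rho^i/4$. Consider the times $\rho^i,\rho^i+\Delta,\rho^i+2\Delta,\ldots$ which do not exceed $\rho^{i+2}$. There are at most $\rho^3+1$ of them. At each such time $N$, choose an $n$-coloring of $G(m_i,N,\varepsilon)$. Let $\kappa_i(k)$ be the list of the colors given to $k$; there are at most $Q$ possible lists.

For $t,t'$ as in b), one of these times satisfies $N\le t\le(1+\varepsilon/2)N$. Hence

$$t'\le(1+\varepsilon/4)(1+\varepsilon/2)N\le(1+\varepsilon)N.$$

By (3.1), $k$ and $l$ are adjacent in $G(m_i,N,\varepsilon)$, which proves b). Taking $t'=t$ gives c). □

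We can now construct the first criterion.

**Lemma 5.4.** *There are a cost and a continuous $g_1\ge0$ such that $A^{g_1}(x^k)=0$ for every $k$, and such that each $z\in X$ with $A^{g_1}(z)=0$ satisfies*

$$\limsup_Nh_N(z,x^k)<\varepsilon/2\quad\text{for some }k.\tag{5.2}$$

*Proof.* For colors $p,q$, put

$$E_i(p,q)=\{k\le m_i:\kappa_i(k)=p,\ \kappa_{i+1}(k)=q\}.$$

Define a vector function $\varphi$ as follows. It is zero before block $J_2$. On the arcs of block $J_i$, $i\ge2$, its components are:

- $\alpha_{pq}$, the indicator of the arcs used by the strategies $x^k$ with $k\in E_i(p,q)$;
- $\beta_{pq}$, the indicator of the arcs used by the strategies $x^k$ with $k\in E_{i-1}(p,q)$;
- $\gamma_{pq}$, for $p\ne q$, the function given by Lemma 5.1 when $\mathcal U$ and $\mathcal V$ consist of the arc sets, in $J_i$, of the strategies with $\kappa_i$-colors $p$ and $q$ respectively.

Lemma 5.1 applies by parts a) and c) of Lemma 5.3. The number of components does not depend on $i$.

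Write $u[\alpha_{pq}]$, and so on, for the coordinates of a vector $u$. Let

$$\Gamma_p=\{u:\ u[\gamma_{qp}]=0\text{ and }|u[\gamma_{pq}]|\ge\delta\text{ for all }q\ne p\}.$$

For $p\ne q$, the sets $\Gamma_p$ and $\Gamma_q$ are at distance at least $\delta$. Let

$$Z=\bigcup_{p,q}\{(u,u')\in\Gamma_p\times\Gamma_q:\ u[\alpha_{pq}]=u'[\beta_{pq}]=1\}.$$

This set is closed. If $i\ge2$ and $m_i\ge k$, then $(\bar\varphi_i(x^k),\bar\varphi_{i+1}(x^k))\in Z$, with $p=\kappa_i(k)$ and $q=\kappa_{i+1}(k)$. Take the cost and the function $g_1$ supplied by Lemma 5.2. Then $A^{g_1}(x^k)=0$ for all $k$.

Suppose $A^{g_1}(z)=0$. In what follows, $i$ is sufficiently large. By Lemma 5.2, $(\bar\varphi_i(z),\bar\varphi_{i+1}(z))$ is within $\eta$ of the part of $Z$ indexed by some pair $(p_i,q_i)$. Thus $\bar\varphi_{i+1}(z)$ is within $\eta$ of both $\Gamma_{q_i}$ and $\Gamma_{p_{i+1}}$. Since $2\eta<\delta$, we have $q_i=p_{i+1}$.

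Let $T_i$ be the set of periods $t\in J_i\cup J_{i+1}$ such that $e_t(z)=e_t(x^k)$ for some $k\in E_i(p_i,p_{i+1})$. This $k$ is unique by Lemma 5.3 c); call it $k_i(t)$. The $\alpha$ and $\beta$ coordinates show that $T_i$ omits at most a fraction $\eta$ of each of $J_i$ and $J_{i+1}$.

If $t<t'$ are consecutive members of $T_i$, then

$$t'-1-t\le\eta\rho^{i+2}\le\varepsilon t/4.$$

Also, $z$ itself shows that $x^{k_i(t)}\to_{t,t'-1}x^{k_i(t')}$. Both indices have $\kappa_i$-color $p_i$, so Lemma 5.3 b) excludes $k_i(t)<k_i(t')$. Hence $k_i$ is nonincreasing on $T_i$.

Now let $H_i=T_{i-1}\cap T_i$. This is a subset of $J_i$ with at least $(1-2\eta)|J_i|$ elements, so it is non-empty. For $t\in H_i$, the indices $k_{i-1}(t)$ and $k_i(t)$ both have $\kappa_i$-color $p_i$, and their strategies share an arc in period $t$. They are therefore equal; call their common value $k(t)$.

Since $H_i\cup H_{i+1}\subseteq T_i$ and $k(t)=k_i(t)$ on this set, $k(t)$ is nonincreasing on $\bigcup_iH_i$. Being a positive integer, it is eventually equal to a constant $k$. Thus $z$ differs from $x^k$ in at most a fraction $2\eta$ of every sufficiently late block. Consequently,

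$$\limsup_Nh_N(z,x^k)\le2\eta\rho<\varepsilon/2.\qquad\square$$

The second criterion examines the strategies $x^k$ one at a time.

**Lemma 5.5.** *There are a cost with values in $\mathbb R^2$ and a continuous $g_2\ge0$ such that $A^{g_2}(x^k)\le1/k$ for all $k$, and $A^{g_2}(z)>0$ for each $z$ satisfying (5.2).*

*Proof.* Let $\{\lambda_\nu\}$ be a sequence of positive integers which takes every value infinitely often, with $\lambda_\nu\le\nu$. Put $b_0=0$, and choose integers

$$a_\nu\ge\max(\tau_\nu,\nu b_{\nu-1}),\qquad b_\nu=\nu a_\nu.$$

In periods $a_\nu<j\le b_\nu$, let the first cost component be the indicator of $e_j(x^{\lambda_\nu})$, and let the second be the constant $1/\lambda_\nu$. In all other periods both are zero. Denote their running averages by $A'_N$ and $A''_N$, and put

$$g_2(u',u'')=|u''|\,(u'-1+\varepsilon/2)^+.$$

For $a_\nu<N\le a_{\nu+1}$ and any $x\in X$,

$$A'_N(x)\le\frac1\nu+1-h_N(x,x^{\lambda_\nu}),\qquad A''_N(x)\le\frac1\nu+\frac1{\lambda_\nu}.$$

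Take $x=x^k$ and $\nu\ge\max(k,4/\varepsilon)$. If $\lambda_\nu\ne k$, then (3.2) gives $A'_N(x^k)\le1-\varepsilon/2$, so $g_2$ vanishes. If $\lambda_\nu=k$, its value is at most $1/\nu+1/k$. Hence $A^{g_2}(x^k)\le1/k$.

Now suppose $\theta=\limsup_Nh_N(z,x^k)<\varepsilon/2$. At the times $N=b_\nu$ with $\lambda_\nu=k$,

$$A'_N(z)\ge1-h_N(z,x^k)-\frac1\nu,\qquad A''_N(z)\ge\frac{1-1/\nu}{k}.$$

Hence $A^{g_2}(z)\ge(\varepsilon/2-\theta)/k>0$. □

**Theorem 5.6.** *If Recurrent Reachability fails, then there are a bounded vector cost and a continuous $g$ for which $(P_g)$ has no optimal solution.*

*Proof.* Use the costs of Lemmas 5.4 and 5.5 together, and let $g(u,v)=g_1(u)+g_2(v)$. Then $0\le A^g(x^k)\le1/k$, so the infimum is $0$. A strategy $z$ attaining it would satisfy $A^{g_1}(z)=A^{g_2}(z)=0$, which the two lemmas exclude. □

This completes the proof of Theorem 4.3.

## 6. The Ordinary Average-Cost Criterion

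We now restrict attention to scalar costs and the criterion $A$. Recurrent Reachability is sufficient for existence by Corollary 4.4. Its first order is necessary.

**Proposition 6.1.** *If every cost with values in $[0,1]$ admits an average optimal solution, then Recurrent Reachability of order $1$ holds.*

*Proof.* Otherwise (3.2) holds with $n=1$, so $G(l,N,\varepsilon)$ has no edges for $N\ge\tau_l$. Give the mark $l$ to the arcs of $x^l$ in periods after $2\tau_l$. No arc receives two marks, since that would produce an edge. Assign cost $1/l$ to arcs marked $l$, and cost $1$ to unmarked arcs. Then $A(x^l)=1/l$, so $A^*=0$.

Suppose $A(z)=0$. The marks along $z$ must be unbounded. Hence there are arbitrarily late consecutive marked periods $t<t'$ of $z$ whose marks $k,l$ satisfy $k<l$. Since $t'-1-t\le C_{t'}(z)=o(t')$, we eventually have $t'\le(1+\varepsilon)t$. Then $t\ge t'/2>\tau_l$. But $x^k\to_{t,t'-1}x^l$, which gives an edge of $G(l,t,\varepsilon)$. This is a contradiction. □

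The first order alone is not sufficient. In the following example, every strategy can join every other in a single period, infinitely often, and yet there is no optimal solution.

**Example 6.2.** Let $N_i=4^i$, and let $\lambda_i\le i$ take every positive integer value infinitely often. The states are positive integers, with $s_0=1$. In period $N_i+1$, the system may move from state $\lambda_i$ to any of $1,\ldots,i+1$. No other change of state is allowed.

Every strategy $x$ has $s_{N_i}(x)=\lambda_i$ infinitely often. Otherwise its state would eventually be constant, and that constant equals $\lambda_i$ infinitely often. At these times, $x\to_{N_i,N_i+1}y$ for every $y\in X$.

An arc entering state $s$ costs $1/s$, with the following adjustment when $s\ne\lambda_i$: subtract $1$ in periods $N_i/2<j\le N_i$, and add $1$ in periods $N_i<j\le3N_i/2$. The adjustments in round $i$ total $N_i/2$ if the state changes, and $0$ otherwise. A strategy which changes state infinitely often therefore has $A\ge1/3$. One which eventually remains in state $k$ has $A=1/k$, and such a strategy exists for each $k$. Thus $A^*=0$ is not attained.

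We obtain an exact condition by asking that existence persist when decisions are forbidden. A *subnetwork* results from replacing the sets $Y_j(s)$ by non-empty subsets and discarding the states which become unattainable. A *ray* is an infinite directed path, starting at any node.

**Theorem 6.3.** *The following are equivalent.*

(i) *The network contains no infinite family of pairwise node-disjoint rays.*

(ii) *Every subnetwork satisfies Recurrent Reachability.*

(iii) *In every subnetwork, every bounded scalar cost admits an average optimal solution.*

*Proof.* Property (i) passes to subnetworks. To prove that (i) implies (ii), it therefore suffices to obtain infinitely many disjoint rays from (3.2).

Let $P_k$ be the part of $x^k$ from time $\tau_k$ onward. No node lies on more than $n$ of the $P_k$. Indeed, suppose a node of $S_N$ lies on $n+1$ of them, with largest index $m$. Then $N\ge\tau_m$, and these $n+1$ indices are pairwise adjacent in $G(m,N,\varepsilon)$, contrary to (3.2).

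Introduce new nodes $o_1,o_2,\ldots$, with arcs from $o_i$ to the first nodes of the $P_k$ for $(i-1)n<k\le in$. Fix $q$, and put $M=\tau_{qn}+1$. We have $qn$ paths from $\{o_1,\ldots,o_q\}$ to $S_M$, and each node lies on at most $n$ of them. Any set of nodes meeting all paths between these two sets thus has at least $q$ elements.

By Menger's theorem, in a finite directed graph the least size of such a set equals the greatest number of node-disjoint paths between the two sets (Diestel [2017], Bang-Jensen and Gutin [2009]). Hence there are $q$ disjoint paths to $S_M$, one from each of $o_1,\ldots,o_q$. Every node has finitely many outgoing arcs. A diagonal argument therefore gives a sequence $q\to\infty$ along which, for each $i$, every initial segment of the path from $o_i$ is eventually constant. The limiting paths are infinite and disjoint. Deleting the $o_i$ gives the required rays.

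Statement (ii) implies (iii) by Corollary 4.4.

Finally, suppose there are disjoint rays $P_1,P_2,\ldots$. For each node other than $s_0$, select one entering arc, using the arc of a ray $P_k$ whenever one enters that node. The selected arcs extend each $P_k$ backward to a strategy $x^k$. The union of these strategies is a subnetwork in which each node is reached from $s_0$ by only one path. In this subnetwork, $x^k\to_{N,M}x^l$ forces $s_N(x^k)=s_N(x^l)$, which is false for $k\ne l$ and large $N$. The sequence $\{x^k\}$ is $1$-separated, so Recurrent Reachability of order $1$ fails. By Proposition 6.1, so does (iii). □

## 7. Efficient Solutions

Let the cost be scalar, with $|c|\le B$. Efficiency is valuable because it excludes average optimal strategies which waste money in the short run. Example 2.2 shows that it must be modified in our setting: the cheapest path to a state may incur a high average cost on the way. We therefore compare only paths which respect a budget.

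A *budget* is a real sequence $b=\{b_N\}$. A strategy $x$ is *within budget through $N$* if $C_t(x)\le b_t$ for all $1\le t\le N$. Let $\mathcal X_N(b)$ consist of the strategies which are within budget through $N$, and which minimize $C_N$ among all such strategies having the same state at time $N$. The members of $\bigcap_N\mathcal X_N(b)$ are called *$b$-efficient*.

**Theorem 7.1.** *Suppose Recurrent Reachability holds. There is a sequence $\xi_N\to0$ such that, for every budget satisfying*

$$b_N\ge N(A^*+\xi_N)\quad\text{for all }N,\qquad b_N/N\to A^*,\tag{7.1}$$

*$b$-efficient solutions exist and all of them are average optimal. Under Bounded Reachability, $\{\xi_N\}$ can be chosen so that, for all these budgets, the $b$-efficient solutions are exactly the efficient solutions.*

*Proof.* By Corollary 4.4, there is an average optimal $x^*$. Take any $\xi_N\to0$ with $\xi_N\ge(A_N(x^*)-A^*)^+$. Under (7.1), $x^*$ is always within budget. Hence each $\mathcal X_N(b)$ is non-empty. It is closed, since membership depends on only the first $N$ decisions.

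Let $x\in\mathcal X_{N+1}(b)$. Suppose $y$ is within budget through $N$ and reaches $s_N(x)$ more cheaply than $x$. Following $y$ through $N$ and then $x$ stays within budget through $N+1$, and reaches $s_{N+1}(x)$ more cheaply. This is impossible, so $\mathcal X_{N+1}(b)\subseteq\mathcal X_N(b)$. By compactness, the intersection is non-empty. Each of its members satisfies $A(x)\le\lim b_N/N=A^*$.

Under Bounded Reachability, take

$$\xi_N=(A_N(x^*)-A^*)^++2RB/N.$$

Let $y$ reach $s_N(y)$ at least cost among all strategies. Then it also reaches $s_t(y)$ at least cost for each $t\le N$. If $t>R$, we have $x^*\to_{t-R,t}y$, and therefore

$$C_t(y)\le C_{t-R}(x^*)+RB\le C_t(x^*)+2RB\le b_t.$$

If $t\le R$, the bound $C_t(y)\le C_t(x^*)+2RB$ is immediate. Thus every least-cost path to a state is within budget, and the two notions of efficiency coincide. □

The last assertion recovers Theorem 4.2 of Schochetman and Smith [1998]; the comparison which yields the term $2RB$ is theirs.

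**Remark 7.2.** Given $b$, the sets $\mathcal X_N(b)$ are found by the usual forward recursion, discarding a state at time $t$ whenever its computed cost exceeds $b_t$. However, Theorem 7.1 does not compute $b$, and Recurrent Reachability alone cannot guarantee discovery of an optimal first decision from finitely many data. If the network consists of two routes which separate at $s_0$ and never meet again, no finite set of costs determines the better one.

## 8. Application to Equipment Replacement

Consider a machine which, in each period, is kept or is replaced by a new machine of one of finitely many types. The state records the type and age of the machine in service. Schochetman and Smith [1998] verify Bounded Reachability when lifetimes and the number of types are bounded, and any available type may replace any machine.

We allow the admissible decisions to depend arbitrarily on the period and the state, provided at least one is always available. For example, a new machine may have to be compatible with the old one, or conversion to a new standard may be irreversible. Bounded Reachability can then fail. Suppose each decision has a monetary cost, an emission level, and an output. All three may vary with time, but are bounded, and output is at least some $\omega>0$.

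**Theorem 8.1.** *Suppose that either*

a) *lifetimes and the number of types offered per period are bounded, or*

b) *there are an integer $r$ and infinitely many periods in which replacement is compulsory and the set of admissible new types, as a function of the current state, takes at most $r$ values.*

*Then some schedule minimizes average cost. Moreover, if some schedule meets a given cap on the upper limit of average emissions, then among such schedules one minimizes average cost, and one minimizes the upper limit of cumulative cost per unit of cumulative output.*

*Proof.* In case a), $|S_N|$ is bounded. In case b), let $N+1$ be a period of the stated kind, and classify strategies by their set of admissible types in that period. If $x$ and $y$ are in the same class, then $x$ may copy the purchase made by $y$, so $x\to_{N,N+1}y$. In both cases, Proposition 3.3 gives Recurrent Reachability.

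Apply Corollary 4.4 to the vector of cost, emissions, and output, with coordinates $u_1,u_2,u_3$. The objectives correspond to $u_1$ and $u_1/\max(u_3,\omega)$, and the constraint to $u_2$ minus the cap. □

In case b), the $r$ sets may represent competing technical standards. The number of types and the lifetimes may grow without bound, and the compulsory replacements may be arbitrarily far apart.

### REFERENCES

1. Alur, R., Degorre, A., Maler, O., and G. Weiss, *On Omega-Languages Defined by Mean-Payoff Conditions*, Proceedings of FoSSaCS 2009, Lecture Notes in Computer Science **5504**, Springer, 2009, 333–347.
2. Bang, T., *A Solution of the "Plank Problem"*, Proceedings of the American Mathematical Society **2** (1951), 990–993.
3. Bang-Jensen, J. and G. Gutin, *Digraphs: Theory, Algorithms and Applications*, 2nd ed., Springer, London, 2009.
4. Diestel, R., *Graph Theory*, 5th ed., Springer, Berlin, 2017.
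5. Halin, R., *Über die Maximalzahl fremder unendlicher Wege in Graphen*, Mathematische Nachrichten **30** (1965), 63–85.
6. Ramsey, F. P., *On a Problem of Formal Logic*, Proceedings of the London Mathematical Society (2) **30** (1930), 264–286.
7. Schochetman, I. E. and R. L. Smith, *Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization*, Mathematics of Operations Research **23** (1998), 416–432. Statement numbers refer to the manuscript of February 25, 1997.
8. Schochetman, I. E. and R. L. Smith, *Optimality Criteria for Deterministic Discrete-Time Infinite Horizon Optimization*, International Journal of Mathematics and Mathematical Sciences **2005** (2005), 57–80.
9. Sigmund, K., *On Dynamical Systems with the Specification Property*, Transactions of the American Mathematical Society **190** (1974), 285–299.
10. Wachs, A. O., Schochetman, I. E., and R. L. Smith, *Average Optimality in Nonhomogeneous Infinite Horizon Markov Decision Processes*, Mathematics of Operations Research **36** (2011), 147–164.
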